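# The Limits of Almost Perfect Privacy Expansions for Additive Gaussian Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_\varepsilon(X,Y)$ be the largest information about $Y$ that an additive Gaussian channel can display while leaking at most $\varepsilon$ nats about a private variable $X$. Asoodeh, Alajaji and Linder expanded this function to second order at $\varepsilon=0$. We ask how much can be learned from the expansion to all orders, assuming that the one-sided maximal correlation $\eta$ of the pair is positive. For Gaussian $Y$ and $0<\eta<1$, we show that the full sequence of coefficients determines $g_\varepsilon$ up to a worst-case error of exactly $\exp(-(\pi+o(1))\eta/\sqrt\varepsilon)$. Next, we let $Y$ have density proportional to $e^{-V(|y|)}$, with $V$ continuous and $V(y)/y^2$ positive and nondecreasing. We show that the coefficients determine the entire function, among all private variables with $\eta>0$, if and only if $\int^\infty y^{-3}\log V(y)\,dy=\infty$. When this integral converges, two different rate-privacy functions can even coincide on an arbitrarily long interval $[0,\varepsilon_0]$.

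## 1 Introduction

A user who releases a noisy version of her data must decide how much noise to add. The answer depends on how the data are related to what she wishes to hide, and it can rarely be computed in closed form. Since strong privacy is the case of greatest interest, it is natural to expand the privacy-utility tradeoff around the point where nothing is leaked. This paper studies how far that approach can go.

Let $X$ be the private data and $Y$ the non-private data. The displayed data is $Z_\gamma=\sqrt\gamma\,Y+N$, where $N\sim\mathcal N(0,1)$ is independent of $(X,Y)$ and $\gamma$ is the signal-to-noise ratio (SNR). The *rate-privacy function* of Asoodeh, Diaz, Alajaji and Linder [2] is
$$g_\varepsilon(X,Y)=\sup\{I(Y;Z_\gamma):\ \gamma\ge0,\ I(X;Z_\gamma)\le\varepsilon\}.$$
Write $\eta_X^2(Y)=\mathsf{var}(\mathbb E[Y|X])/\mathsf{var}(Y)$ and suppose that this is positive. Asoodeh, Alajaji and Linder [1] computed the first two terms of the asymptotic series
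$$g_\varepsilon(X,Y)\sim\frac{\varepsilon}{\eta_X^2(Y)}+c_2\varepsilon^2+c_3\varepsilon^3+\cdots,\qquad\varepsilon\downarrow0,\tag{1}$$
and observed that derivatives of every order exist when $Y$ has all moments. We call (1) the *expansion* of the pair. Asoodeh and Calmon [3] gave the second-order formula for the inverse function. In a related setting, Chen and Niles-Weed [6] found the leading term of the divergence between two smoothed laws whose first few moments agree.

One cannot count on such series to converge. Guo, Wu, Shamai and Verdú [5] proved that the minimum mean-squared error (MMSE) is smooth at positive SNR, and analytic under further conditions, but that it is not analytic at zero SNR for a binary input. Using complex zeros of the moment generating function, Zhang [7] showed that analyticity at zero characterizes the Gaussian among sub-Gaussian inputs. At positive SNR, analyticity would have followed from the Gaussian completely monotone conjecture, which Gu and Sellke disproved [8].

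These results leave open whether the series determines the function, as a divergent series may still do. That is the question considered here. It differs from the MMSE conjecture [9, 10], which asks whether the function determines the distribution.

### 1.1 Contributions

For Gaussian $Y$ and $\eta_X(Y)=\eta\in(0,1)$, we show that two rate-privacy functions with the same expansion differ by at most $\exp(-(\pi-o(1))\eta/\sqrt\varepsilon)$. We construct two pairs that attain this exponent, each having a joint density and standard Gaussian marginals (Theorem 1). This gives a sharp lower bound on the error of any approximation computed from the coefficients in (1).

We then ask for which laws of $Y$ there is no error at all. For densities proportional to $e^{-V(|y|)}$ with $V$ as in the abstract, the answer is the divergence of $\int^\infty y^{-3}\log V(y)\,dy$ (Corollary 1). The threshold lies near tails of order $\exp(-e^{y^2})$. On the light-tailed side, which includes every bounded $Y$, the expansion determines $g_\varepsilon$ for all $\varepsilon$ (Theorem 2). On the other side, the leakages of two private variables can differ on any prescribed open set of positive SNRs and agree exactly elsewhere (Theorem 3). For non-Gaussian $Y$, these last examples have absolutely continuous marginals but no joint density.

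The main tool is an exact synthesis of prescribed functions from the conditional entropies of three-point distributions (Lemma 2). The other ingredients are classical. Proposition 1 is a form of Borel summation, and the use of flat functions to defeat uniqueness goes back to Tychonoff [14]. The bump functions in Theorem 3 are those of Ingham [12], and our integral has the form of Levinson's log-log condition [13].

### 1.2 Preliminaries

Logarithms are natural. Throughout, $Y$ is non-constant and sub-Gaussian, $X$ takes values in a standard Borel space, and $\Theta=\sqrt\gamma N$. The positive constants $C,c$ may change from line to line.

**Leakage.** Let $L_X(\gamma)=I(X;Z_\gamma)$. By the I-MMSE formula [4],
$$L_X'(\gamma)=\tfrac12\left[\mathsf{mmse}(Y|Z_\gamma)-\mathsf{mmse}(Y|Z_\gamma,X)\right].$$
Each MMSE has derivative at most $\mathbb E[Y^4]$ in absolute value [5, Corollary 2]. Hence $L_X'(\gamma)=\frac12\eta_X^2(Y)\mathsf{var}(Y)+O(\gamma)$.

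Given two private variables with $\eta_i=\eta_{X_i}(Y)>0$, put $\Delta=L_{X_1}-L_{X_2}$. For small $\varepsilon$, let $\gamma_i$ solve $L_{X_i}(\gamma_i)=\varepsilon$. Since $L_{X_2}(\gamma_2)-L_{X_2}(\gamma_1)=\Delta(\gamma_1)$, the mean value theorem gives
$$g_\varepsilon(X_2,Y)-g_\varepsilon(X_1,Y)=(1+O(\varepsilon))\frac{\Delta(\gamma_1)}{\eta_2^2},\qquad\gamma_1=(1+O(\varepsilon))\frac{2\varepsilon}{\eta_1^2\,\mathsf{var}(Y)}.\tag{2}$$
The implied constants depend only on $P_Y,\eta_1,\eta_2$. In particular, the expansions agree if and only if $\Delta(\gamma)=O(\gamma^k)$ for every $k$.

**Operations on pairs.** We use three.

- *Relabeling.* An atomless $X$ can be made standard Gaussian by a Borel bijection [15, Theorem 17.41]. This changes none of our quantities.
- *Time-sharing.* Let $X=(J,X^{(J)})$, where $J$ is independent of everything else and $\Pr(J=j)=w_j$. Then $L_X=\sum_jw_jL_{X^{(j)}}$, and likewise for $\eta_X^2(Y)$ and $I(X;Y)$.
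- *Smoothing.* If $Y\sim\mathcal N(0,1)$ and $0<\lambda<1$, replace $Y$ by $\sqrt\lambda Y+\sqrt{1-\lambda}N'$, with $N'$ a new standard Gaussian. The new $Y$ is standard Gaussian, has a conditional density given $X$, and satisfies $I(X;Y)\le-\frac12\log(1-\lambda)$. The new leakage is $L_X(h_\lambda(\gamma))$, where $h_\lambda(\gamma)=\lambda\gamma/(1+(1-\lambda)\gamma)$.

**Weights.** A *weight* is a continuous function $V:[0,\infty)\to[0,\infty)$ such that $V(y)/y^2$ is positive and nondecreasing on $(0,\infty)$. It is an increasing bijection of $[0,\infty)$.

**Smooth functions.** We write $\hat f(\omega)=\int e^{-i\omega\theta}f(\theta)\,d\theta$, and similarly in two variables. A function is *flat* at a point if it vanishes there with all its derivatives. Fix a cutoff $0\le\chi\le1$ supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $|\chi^{(j)}|\le C^{j+1}j!^{5/4}$ [11, Section 1.4].

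Suppose that $|f^{(j)}|\le CB^jj!^{3/2}$ on $[-b,b]$ for all $j$, and let $f_0=f\chi(\cdot/b)$. Leibniz's rule, $j$ integrations by parts and optimization over $j$ give, for every $B'>B$,
$$|\hat f_0(\omega)|\le C'\exp\left(b|\operatorname{Im}\omega|-\tfrac32(|\omega|/B')^{2/3}\right),\qquad\omega\in\mathbb C.\tag{3}$$
From $(ty^2)^j/j!\le e^{ty^2}$ we also have
$$y^je^{-ty^2/2}\le t^{-j/2}\sqrt{j!},\qquad y,t>0.\tag{4}$$

Finally, we need the *Denjoy–Carleman theorem* [11, Theorem 1.3.8]. Suppose that $|f^{(k)}|\le C^{k+1}s_k^k$ on an interval for all $k\ge1$, where $s_k$ is nondecreasing and $\sum_k1/s_k=\infty$. If $f$ is flat at one point, then $f$ vanishes on the interval.

## 2 The Leakage as a Gaussian Average

We first show that, up to a very small error, the leakage is the Gaussian average of a smooth function of one variable. We then show that sufficiently smooth Gaussian averages occur as differences of leakages.

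For $X=x$, define
$$\Lambda_x(\theta,\gamma)=\mathbb E\big[e^{\theta Y-\gamma Y^2/2}\,\big|\,X=x\big],\qquad G_x=\Lambda_x\log\Lambda_x.$$
The conditional density of $Z_\gamma$ with respect to $\mathcal N(0,1)$ is $\Lambda_x(\sqrt\gamma z,\gamma)$. Therefore
$$D_X(\gamma):=\mathbb E[G_X(\Theta,\gamma)]=L_X(\gamma)+D(P_{Z_\gamma}\|\mathcal N(0,1)),\tag{5}$$
and $\Delta=D_{X_1}-D_{X_2}$.

Fix a weight $V$ with $\mathbb E[e^{V(|Y|)}]<\infty$, fix $\beta\in[\frac12,1)$, and let $\kappa=1/(1-\beta)$. Define the effective radius $R=R(X)$ by
$$e^{\beta V(R)}=\mathbb E[e^{V(|Y|)}|X],$$
so that $\mathbb E[e^{\beta V(R)}]<\infty$. The constants in Lemma 1 and Proposition 1 depend only on $\beta$ and $\mathbb E[e^{V(|Y|)}]$.

**Lemma 1.** *There is a constant $C_1$ with the following property. Suppose that $\varrho\ge R(x)$, $T,\bar\gamma\ge0$, and*
$$A:=1+T\varrho+\bar\gamma\varrho^2\le V(\varrho)/C_1.$$
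*Then $G_x$ is holomorphic, with $|G_x|\le Ce^{2A}$, on the set*
$$|\operatorname{Re}\theta|\le T,\qquad|\operatorname{Im}\theta|\le\frac{\beta\pi}{2\varrho},\qquad\operatorname{dist}(\gamma,[0,\bar\gamma])\le\frac1{\kappa\varrho^2}.$$

*Proof.* Let $z=\theta Y-\gamma Y^2/2$. If $|Y|\le\varrho$, then $|\operatorname{Re}z|\le A$ and
$$|\operatorname{Im}z|\le\alpha:=\beta\pi/2+(1-\beta)/2<\pi/2.$$
If $|Y|>\varrho$, then $|\operatorname{Re}z|\le AY^2/\varrho^2\le V(|Y|)/C_1$. Thus, for large $C_1$,
$$\mathbb E\big[e^{|\operatorname{Re}z|};|Y|>\varrho\,\big|\,X=x\big]\le e^{-(1-\beta-1/C_1)V(\varrho)}\le\tfrac14e^{-A}\cos\alpha.$$
In particular $\Pr(|Y|\le\varrho\,|\,X=x)\ge\frac34$. It follows that $\Lambda_x$ is holomorphic, $\operatorname{Re}\Lambda_x\ge\frac12e^{-A}\cos\alpha$, and $|\Lambda_x|\le2e^A$. Taking the principal logarithm proves the claim. ∎

**Proposition 1.** *There is a constant $C_0$ with the following property. Call $T,\varrho>0$ admissible if $C_0(1+T^2\varrho^2)\le V(\varrho)$. For each $X$ there is a function $\bar f$, independent of $T$ and $\varrho$, such that for all admissible $T,\varrho$ it is smooth on $[-T,T]$ and*
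$$\sup_{[-T,T]}|\bar f^{(j)}|\le Ce^{\beta V(\varrho)}\,j!\Big(\frac2{\beta\pi}\Big)^j\sup_{y>0}y^je^{-\beta^2V(y)},\qquad j\ge0,\tag{6}$$
$$\big|D_X(\gamma)-\mathbb E[\bar f(\Theta);|\Theta|\le T]\big|\le Ce^{-T^2\varrho^2}\qquad\text{at }\gamma=\frac1{4\kappa\varrho^2}.\tag{7}$$

*Proof.* Let $(\mathcal Ju)(\theta)=\theta\int_0^\theta u$. For polynomially bounded $u$, Gaussian integration by parts gives
$$\mathbb E[(\mathcal Ju)(\Theta)]=\gamma\,\mathbb E[u(\Theta)].\tag{8}$$
By induction, $|\mathcal J^ju(\theta)|\le|\theta|^{2j}\sup|u|/j!$, where the supremum is over the segment from $0$ to $\theta$. Expand $G_x(\theta,\gamma)=\sum_ju_{x,j}(\theta)\gamma^j$ and set
$$f_x=\sum_j\mathcal J^ju_{x,j},\qquad\bar f(\theta)=\mathbb E[f_X(\theta)].$$

Let $\bar R=\max(R,\varrho)$, and note that increasing $\varrho$ preserves admissibility. Apply Lemma 1 with parameters $\bar R$, $T+2/\bar R$ and $\bar\gamma=0$. On the resulting $\theta$-rectangle, Cauchy's estimate gives $|u_{x,j}|\le Ce^{2T\bar R}(\kappa\bar R^2)^j$. For large $C_0$ we obtain
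$$|f_x(\theta)|\le Ce^{2T\bar R+\kappa\bar R^2|\theta|^2}\le Ce^{\beta(1-\beta)V(\bar R)}.\tag{9}$$
Now use Cauchy's estimate on discs of radius $\beta\pi/(2\bar R)$ and take expectations. Since $\mathbb E[e^{\beta V(\bar R)}]\le Ce^{\beta V(\varrho)}$, this proves smoothness and (6).

For (7), first suppose that $R(x)\le\varrho$. On the real line, let $\tilde f_x=\sum_j\mathcal J^j(u_{x,j}1_{[-T,T]})$. This equals $f_x$ on $[-T,T]$, and $|\tilde f_x(\Theta)|\le Ce^{2T\varrho+N^2/4}$. By (8) and dominated convergence,
$$\mathbb E[\tilde f_x(\Theta)]=\mathbb E[G_x(\Theta,\gamma);|\Theta|\le T].$$
The event $|\Theta|>T$ contributes at most $Ce^{2T\varrho-T^2/(4\gamma)}\le Ce^{-T^2\varrho^2}$ to the left side, because $\kappa\ge2$.

By (9), the event $R>\varrho$ contributes at most $Ce^{-\beta^2V(\varrho)}$ to $\bar f$. To bound the omitted part of $D_X$, use $(t\log t)^2\le1+t^3$ and Jensen's inequality:
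$$\mathbb E[G_X(\Theta,\gamma)^2]\le1+\mathbb E[e^{3\gamma Y^2}]\le C.$$
Here we used $3\gamma y^2\le y^2/\varrho^2\le1+V(|y|)$. By the Cauchy–Schwarz inequality, the event $\{|\Theta|>T\}\cup\{R>\varrho\}$ contributes at most $C(e^{-T^2/(4\gamma)}+e^{-\beta V(\varrho)/2})$ to $D_X(\gamma)$. All these errors are at most $Ce^{-T^2\varrho^2}$ when $C_0\ge4$. ∎

A sufficiently small fixed $T$ is admissible with every large $\varrho$. The error in (7) is then $O(e^{-c/\gamma})$, so
$$D_X(\gamma)\sim\sum_k\frac{\bar f^{(2k)}(0)}{2^kk!}\gamma^k.$$
Applying this to $X$, to $Y$ and to a constant, and reverting the series of $L_X$, confirms that (1) exists. We also obtain the fact on which both upper bounds rest:

> If $X_1$ and $X_2$ have the same expansion, then the even part $f$ of $\bar f_1-\bar f_2$ is flat at $0$. $\qquad(*)$

We now turn to the construction. For an input with finitely supported law $P$, let $H_P(\gamma)$ be its conditional entropy given the channel output at SNR $\gamma$. Let $\mathcal F$ be the class of real Schwartz functions $F$ on $\mathbb R^2$ whose Fourier transform is entire and decays faster than every exponential, uniformly for bounded imaginary parts. For an integer $n\ge1$, put
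$$\|F\|_n=\sup_{|s|\le2n,\ |t|\le n^2}\iint_{\mathbb R^2}|\hat F(\omega+is,\xi+it)|\,(1+|\omega|+|\xi|)^9\,e^{\frac{\pi|\omega|}{2n}+\frac{2\pi|\xi|}{n^2}}\,d\omega\,d\xi.$$

**Lemma 2.** *For each $F\in\mathcal F$ and $n\ge1$ there is a signed measure $m$ on the set of laws on $\{-n,0,n\}$ such that*
$$\int H_P(\gamma)\,m(dP)=\mathbb E[F(\Theta,\gamma)]\qquad\text{for all }\gamma\ge0.$$
*Its total variation satisfies $\|m\|\le Cn^2\|F\|_n$, with $C$ absolute.*

*Proof.* Let $S(u,v)=e^{-u}+e^v+e^u$, and let $P_{u,v}$ give masses $e^{-u}/S,\ e^v/S,\ e^u/S$ to $-n,0,n$. Its entropy multiplied by $S$ is
$$\mathcal H(u,v)=S\log S+ue^{-u}-ve^v-ue^u.$$
Bayes' rule multiplies the mass at $y$ by $e^{\sqrt\gamma zy-\gamma y^2/2}$. Integrating the output against $\mathcal N(0,1)$ therefore gives
$$S(u,v)H_{P_{u,v}}(\gamma)=e^{-\gamma n^2/2}\,\mathbb E\big[\mathcal H(u+n\Theta,\ v+\gamma n^2/2)\big].\tag{10}$$
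Thus it suffices to solve the convolution equation
$$\mu*\mathcal H=W,\qquad W(u,v):=e^vF(u/n,2v/n^2).$$
Indeed, we can then take $m$ to be the image of $\mu(u,v)S(-u,-v)\,du\,dv$ under $(u,v)\mapsto P_{-u,-v}$.

Let $\mathcal D=-\frac14\big((1-\partial_v)^2-\partial_u^2\big)\partial_v$. Since $\partial_v\mathcal H=e^v(\log S-v)$,
$$\mathcal D\mathcal H=\tfrac14e^v(\partial_u^2-\partial_v^2)\log S=\frac{e^v}{S^2}=:K.$$
The function $K$ is integrable. Two beta integrals, first in $v$ and then in $u$, give
$$\hat K(\omega,\nu)=\frac12\,\Gamma(1-i\nu)\,\Gamma\Big(\frac{1+i\nu+i\omega}2\Big)\,\Gamma\Big(\frac{1+i\nu-i\omega}2\Big).$$
Hence $1/\hat K$ is entire. For bounded imaginary parts, Stirling's formula bounds it by a polynomial times $e^{\pi|\omega|/2+\pi|\nu|}$. When the imaginary parts are at most $2$ in absolute value, degree $6$ suffices.

Now $\hat W(\omega,\nu)=\frac{n^3}2\hat F(n\omega,n^2(\nu+i)/2)$. Define real functions $\mu_0,\mu$ by $\hat\mu_0=\hat W/\hat K$ and $\mu=\mathcal D\mu_0$. Shifting contours shows that $\mu_0$ and its derivatives decay faster than every exponential. The derivatives of $\mathcal H$ grow at most exponentially, so integration by parts gives $\mu*\mathcal H=\mu_0*K=W$.

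Finally, shift the inversion contour for $\mu$ to $\operatorname{Im}\omega=\pm2$ and $\operatorname{Im}\nu\in\{-2,n^{-2}\}$. Since $\mathcal D$ has order $3$, a change of variables yields
$$|\mu(u,v)|\le C\|F\|_n\,e^{-2|u|}\min(e^{2v},e^{-v/n^2}).$$
Integrating against $S(-u,-v)=e^u+e^{-v}+e^{-u}$ gives the bound on $\|m\|$. ∎

The positive and negative parts of such measures describe two private variables.

**Proposition 2.** *Let $Y$ have a density that is at least $ce^{-V(|y|)}$, where $V$ is a weight. Suppose that $F=\sum_jF_j$ uniformly on $\mathbb R^2$, that $F_j\in\mathcal F$ and $F(0,0)=0$, and that for some integers $n_j\ge1$,*
$$\sum_jn_j^2\,\|F_j\|_{n_j}\,e^{V(n_j+1)}<\infty.\tag{11}$$
*Then there are $\delta\in(0,1]$ and standard Gaussian $X_1,X_2$ such that, for all $\gamma\ge0$,*
$$\Delta(\gamma)=\delta\,\mathbb E[F(\Theta,\gamma)]\qquad\text{and}\qquad L_{X_i}(\gamma)\ge\tfrac12I(Y;Z_\gamma).$$

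*Proof.* Lemma 2 gives a measure $m_j$ for each $(F_j,n_j)$. Let $M_1=\sum_jm_j^+$ and $M_2=\sum_jm_j^-$, and put
$$Q_i=\int P*\mathrm{Unif}[0,1]\ M_i(dP).$$
By (11), the density of $Q_i$ is at most $\sum_j\|m_j\|1_{\{|y|\le n_j+1\}}\le Ce^{-V(|y|)}$. Choose $\delta\le1$ with $\delta Q_i\le P_Y/2$ for $i=1,2$.

The variable $X_i$ takes two kinds of values.

- It is a pair $(P,s)$, $s\in[0,1]$, according to the measure $\delta M_i(dP)\,ds$. In this case $Y-s$ has conditional law $P$.
- It is a real number $y$ according to the measure $P_Y-\delta Q_i$. In this case $Y=y$.

Then $Y$ has law $P_Y$, and
$$I(Y;Z_\gamma|X_i)=\delta\int\big(H_P(0)-H_P(\gamma)\big)M_i(dP).$$
Since $L_{X_i}(\gamma)=I(Y;Z_\gamma)-I(Y;Z_\gamma|X_i)$ and $F(0,0)=0$, the formula for $\Delta$ follows.

Given $Y=y$, the second case has probability at least $\frac12$. Hence $X_i$ can be degraded to a copy of $Y$ that is erased independently with probability $\frac12$, which proves the inequality. Finally, $X_i$ is atomless and can be relabeled. ∎

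## 3 Gaussian Non-Private Data

For Gaussian $Y$, the two directions of Section 2 match exactly. The reason is that a conditional law concentrated on $\pm n$ can occur with probability about $e^{-n^2/2}$, and it makes $\Lambda_x$ vanish at $\theta=i\pi/(2n)$.

**Theorem 1.** *Let $Y\sim\mathcal N(0,1)$ and $0<\eta<1$.*

1. *For every $c<\pi$ there is $\varepsilon_0=\varepsilon_0(c,\eta)>0$ such that any $X_1,X_2$ with $\eta_{X_i}(Y)=\eta$ and the same expansion satisfy*
$$|g_\varepsilon(X_1,Y)-g_\varepsilon(X_2,Y)|\le e^{-c\eta/\sqrt\varepsilon},\qquad0<\varepsilon\le\varepsilon_0.$$
2. *There are $X_1,X_2$ with $\eta_{X_i}(Y)=\eta$ and the same expansion such that, as $\varepsilon\downarrow0$,*
$$g_\varepsilon(X_2,Y)-g_\varepsilon(X_1,Y)=e^{-(\pi+o(1))\eta/\sqrt\varepsilon}.$$
*Each $(X_i,Y)$ has a joint density, standard Gaussian marginals and finite mutual information.*

*Proof.* We use the Laplace transform of the Lévy distribution,
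$$\mathbb E\big[e^{-a/\Theta^2}\big]=e^{-\sqrt{2a/\gamma}},\qquad a>0.\tag{12}$$

For part 1, apply Proposition 1 with $V(y)=\beta y^2/2$ and a small fixed $T$. By (4) and (6), the flat function $f$ in $(*)$ satisfies
$$|f^{(j)}|\le CB^jj!^{3/2}\ \text{ on }[-T,T],\qquad B=\frac2{\pi\beta^{5/2}}.$$
Lemma 3 in Appendix A then gives $|f(\theta)|\le Ce^{-a/\theta^2}$ for every $a<\pi^2\beta^5$. By (7) and (12), $|\Delta(\gamma)|\le Ce^{-\sqrt{2a/\gamma}}$ for small $\gamma$, with constants independent of $X_1$ and $X_2$. Choose $\beta$ and $a$ so that $\sqrt a>c$, and apply (2).

For part 2, fix $a>\pi^2$. Lemma 4 in Appendix B shows that, for some $b>0$, Proposition 2 applies with $V(y)=y^2/2$ to
$$F(\theta,\gamma)=e^{-a/\theta^2}\chi(\theta)\chi(\gamma/b).\tag{13}$$
By (12), the resulting difference of leakages $\Delta_a$ satisfies
$$0\le\Delta_a(\gamma)\le e^{-\sqrt{2a/\gamma}},\qquad\Delta_a(\gamma)=(\delta+o(1))e^{-\sqrt{2a/\gamma}}\quad(\gamma\downarrow0).$$

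Carry out this construction for $a_j=\pi^2+1/j$, $j\ge1$, and smooth both pairs with $\lambda_j=1-2^{-j}$. Fix $0<w<\min(\eta^2,1-\eta^2)$. Time-share these pairs with probabilities $w2^{-j}$, and give the remaining probability $1-w$ to a common jointly Gaussian pair. Its correlation coefficient can be chosen in $(0,1)$ so that $\eta_{X_1}(Y)=\eta$.

After relabeling, both pairs have a joint density and standard Gaussian marginals. Their mutual information is finite because $\sum_jj2^{-j}<\infty$. Moreover,
$$\Delta(\gamma)=\sum_jw2^{-j}\Delta_{a_j}(h_{\lambda_j}(\gamma)).$$
Since $h_\lambda(\gamma)\le\gamma$, this is at most $e^{-\pi\sqrt{2/\gamma}}$. So the expansions agree, and $\eta_{X_2}(Y)=\eta$. Keeping only the $j$th term gives
$$\liminf_{\gamma\downarrow0}\sqrt{\gamma/2}\,\log\Delta(\gamma)\ge-\sqrt{a_j/\lambda_j},$$
and the right side tends to $-\pi$. The result follows from (2). ∎

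Consider any rule that approximates $g_\varepsilon$ from the coefficients of (1), such as a truncation, a Padé approximant or a summation method. It returns the same value for the two pairs in part 2, so its worst-case error is at least $e^{-(\pi+o(1))\eta/\sqrt\varepsilon}$. By part 1, this exponent is attained by returning the rate-privacy function of any pair with standard Gaussian $Y$ and the given coefficients.

## 4 A Tail Criterion for Determinacy

Call $P_Y$ *privacy-determinate* if any $X_1,X_2$ with $\eta_{X_i}(Y)>0$ and the same expansion satisfy $g_\varepsilon(X_1,Y)=g_\varepsilon(X_2,Y)$ for all $\varepsilon\ge0$. By Theorem 1, the Gaussian law does not have this property. Sufficiently light tails do.

**Theorem 2.** *Suppose that $\mathbb E[e^{V(|Y|)}]<\infty$ for a weight $V$ satisfying*
$$\int_1^\infty\frac{\log V(y)}{y^3}\,dy=\infty.\tag{14}$$
*Then $P_Y$ is privacy-determinate. In particular, this holds for every bounded $Y$.*

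*Proof.* Take $\beta=\frac12$ and let $r_t=V^{-1}(t)$. Condition (14) implies $V(y)/y^2\to\infty$. By Fubini's theorem,
$$\int_1^\infty\frac{dt}{t\,r_t^2}=2\int_{r_1}^\infty\frac{\log V(y)}{y^3}\,dy=\infty.$$
Monotonicity and the substitution $t\mapsto t^5$ then give
$$\sum_k\frac1{k\,r_k}=\infty,\qquad\sum_k\frac1{k\,r_{k^5}^2}=\infty.\tag{15}$$
Since $V(sr_k)\ge s^2k$ for $s\ge1$, we also have, for $k\ge1$,
$$\sup_yy^ke^{-V(y)/4}\le r_k^k,\qquad\sup_yy^{2k}e^{-V(y)/4}\le(2r_k^2)^k.\tag{16}$$
Let $X_1,X_2$ have the same expansion. We prove that $\Delta=0$ in three steps.

*Step 1: decay at zero.* Every $T$ is admissible with some $\varrho$. By (6) and (16), the function $f$ in $(*)$ satisfies $|f^{(k)}|\le C^{k+1}(kr_k)^k$ on each compact interval. By (15) and the Denjoy–Carleman theorem, $f=0$ on $\mathbb R$.

Now use (7) with $\varrho=(8\gamma)^{-1/2}$ and $T^2\varrho^2=V(\varrho)/(2C_0)$. These values are admissible for small $\gamma$, and we obtain
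$$|\Delta(\gamma)|\le Ce^{-c\,v(\gamma)},\qquad v(\gamma):=V\big((8\gamma)^{-1/2}\big).\tag{17}$$

*Step 2: derivatives at positive SNR.* Fix $\bar\gamma>0$, and let $\phi_\gamma$ be the $\mathcal N(0,\gamma)$ density. By (5),
$$D_X(\gamma)=\mathbb E\int G_X(\theta,\gamma)\phi_\gamma(\theta)\,d\theta.$$
For real $\theta$, put $\varrho=\max\{R(x),\varrho_0,V^{-1}(\theta^2/(4\bar\gamma))\}$. Since $V(y)/y^2\to\infty$, a large constant $\varrho_0$ ensures that
$$1+|\theta|\varrho+\bar\gamma\varrho^2\le1+2\varrho\sqrt{\bar\gamma V(\varrho)}+\bar\gamma\varrho^2\le V(\varrho)/\max(8,C_1).$$

Let $0<\gamma\le\bar\gamma$. On the complex disc $|\gamma'-\gamma|\le\frac12\min(\gamma,\varrho^{-2})$, Lemma 1 gives $|G_x(\theta,\gamma')|\le Ce^{V(\varrho)/4}$. On the same disc, $|\phi_{\gamma'}(\theta)|\le2\phi_{2\gamma}(\theta)$. Cauchy's estimate and (16) yield
$$\big|\partial_\gamma^k(G_x\phi_\gamma)\big|\le C4^kk!\,(\gamma^{-k}+r_k^{2k})\,e^{V(\varrho)/2}\phi_{2\gamma}(\theta).$$
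We have $e^{V(\varrho)/2}\le e^{V(R(x))/2}+C+e^{\theta^2/(8\bar\gamma)}$, whose integral against $P_X(dx)\phi_{2\gamma}(\theta)\,d\theta$ is bounded for $\gamma\le\bar\gamma$. We may therefore differentiate under the integral, and
$$|\Delta^{(k)}(\gamma)|\le C4^kk!\,(\gamma^{-k}+r_k^{2k}),\qquad0<\gamma\le\bar\gamma,\ k\ge1.\tag{18}$$

*Step 3: removing the singular term.* We claim that
$$|\Delta^{(k)}(\gamma)|\le C^{k+1}(k\,r_{k^5}^2)^k,\qquad0<\gamma\le\bar\gamma,\ k\ge1.\tag{19}$$
This follows from (18) if $\gamma$ is bounded away from zero. It also follows if $v(\gamma)\le k^5$, because then $\gamma^{-1}\le8r_{k^5}^2$.

In the remaining case, $v=v(\gamma)>k^5$ and $\gamma$ is small, so we may assume that $v\ge\max(k+1,8/\gamma)$. On $[\gamma/2,\gamma]$, (17) and (18) give $|\Delta|\le Ce^{-cv}$ and $|\Delta^{(k+1)}|\le Cv^{2k+2}$. The $k$th backward difference quotient at $\gamma$ with step $h=v^{-2k-4}$ equals $\Delta^{(k)}$ at some point of $[\gamma-kh,\gamma]\subset[\gamma/2,\gamma]$. Hence
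$$|\Delta^{(k)}(\gamma)|\le C(2/h)^ke^{-cv}+Ckh\,v^{2k+2}\le Ce^{7v^{2/5}\log v-cv}+C/v\le C/v,$$
uniformly in $k$. This proves (19). It also shows that each derivative of $\Delta$ tends to zero as $\gamma\downarrow0$.

Thus $\Delta$, extended by zero to the left, is smooth and flat at $0$. By (15), (19) and the Denjoy–Carleman theorem, it vanishes on $[0,\bar\gamma]$. Since $\bar\gamma$ is arbitrary, $L_{X_1}=L_{X_2}$, and the rate-privacy functions coincide. ∎

When the integral converges, even exact knowledge of the tradeoff on an interval does not determine the rest.

**Theorem 3.** *Let $Y$ have a density that is at least $ce^{-V(|y|)}$, where $V$ is a weight for which the integral in (14) is finite. For every open set $U\subset(0,\infty)$ there are standard Gaussian $X_1,X_2$, with $\eta_{X_i}(Y)>0$, such that*
$$I(X_1;Z_\gamma)>I(X_2;Z_\gamma)\ \text{ for }\gamma\in U,\qquad I(X_1;Z_\gamma)=I(X_2;Z_\gamma)\ \text{ for }\gamma\notin U.$$
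*Moreover, for every $\varepsilon_0>0$ there are two such variables whose rate-privacy functions agree on $[0,\varepsilon_0]$ but are not identical. If $Y\sim\mathcal N(0,1)$, the pairs can be taken to have joint densities and finite mutual information.*

*Proof.* Put $E_n=n^2(V(n+1)+n^5)$. For $j\ge0$, let $n_j$ be the largest $n\ge1$ with $E_n\le2^j$, or $1$ if there is none. Set $t_j=2^j/n_j^2$. Then $n_j\to\infty$, and for large $j$,
$$t_j\ge V(n_j+1)+n_j^5,\qquad t_j\ge2^{5j/7}.\tag{20}$$
At most $1+\log_2E_{n+1}$ indices $j$ have $n_j\le n$. The hypothesis on $V$ therefore gives
$$\sum_jn_j^{-2}\le2\sum_j\sum_{n\ge n_j}n^{-3}\le2\sum_n\frac{1+\log_2E_{n+1}}{n^3}<\infty.\tag{21}$$

Fix $\gamma_0\in U$. Form a sum of independent uniform variables, taking $\lceil20t_j\rceil$ of them on $[-6\cdot2^{-j},6\cdot2^{-j}]$ for each $j\ge j_0$. By (21), its density is continuous and has arbitrarily small support when $j_0$ is large. Some translate $\psi$ of this density is thus supported in $U$ and satisfies $\psi(\gamma_0)>0$. From $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ we get $|\hat\psi(\xi)|\le e^{C|\operatorname{Im}\xi|}$ everywhere, and
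$$|\hat\psi(\xi)|\le e^{C|\operatorname{Im}\xi|-20t_j}\qquad\text{if }|\xi|\ge2^{j-1},\ j\ge j_0.\tag{22}$$

Let $F(\theta,\gamma)=e^{-\theta^2/2}\psi(\gamma)$. Let $\zeta_j$ be the convolution of $\phi_1$ with the indicator of $\{2^j\le|\xi|<2^{j+1}\}$, using $\{|\xi|<2\}$ for $j=0$. Define $F_j$ by $\hat F_j(\omega,\xi)=\zeta_j(\xi)\hat F(\omega,\xi)$. Then $F_j\in\mathcal F$, and $\sum_jF_j=F$ uniformly because $\hat F$ is integrable.

We estimate $\|F_j\|_{n_j}$ for large $j$. The imaginary shifts and the integral over $\omega$ contribute a factor of at most $e^{Cn_j^4}$. Also,
$$\int\zeta_j(\xi)(1+|\xi|)^9e^{2\pi|\xi|/n_j^2}\,d\xi\le C^{j}e^{4\pi t_j},$$
and the part of this integral with $|\xi|<2^{j-1}$ is at most $Ce^{-c4^j}$. Together with (20) and (22), this gives
$$\|F_j\|_{n_j}\le\exp\big(Cn_j^4+Cj-(20-4\pi)t_j\big)\le Ce^{-3t_j}.$$
By (20), condition (11) holds. Proposition 2 now produces two private variables with
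$$\Delta(\gamma)=\delta\,\psi(\gamma)/\sqrt{1+\gamma}.$$
Countably many of the sets $\{\psi>0\}$ cover $U$. Time-sharing among them and relabeling proves the first assertion (for empty $U$, take $X_1=X_2$).

For the second assertion, choose $\bar\gamma$ with $\frac12I(Y;Z_{\bar\gamma})>\varepsilon_0$ and take $U=(\bar\gamma,\infty)$. Both leakages exceed $\varepsilon_0$ at $\bar\gamma$, so the feasible SNRs are the same for every $\varepsilon\le\varepsilon_0$. If instead $\gamma>\bar\gamma$ and $\varepsilon=L_{X_2}(\gamma)$, then
$$g_\varepsilon(X_1,Y)<I(Y;Z_\gamma)\le g_\varepsilon(X_2,Y).$$

For Gaussian $Y$, carry out the construction with $h_\lambda(U)$ in place of $U$, and then smooth. The leakages are at least $\frac14\log(1+h_\lambda(\gamma))$, so the second assertion still holds when $\bar\gamma$ is large and $\lambda$ is close to $1$. ∎

**Corollary 1.** *Let $V$ be a weight and let $Y$ have density proportional to $e^{-V(|y|)}$. Then $P_Y$ is privacy-determinate if and only if (14) holds.*

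*Proof.* If (14) holds, apply Theorem 2 with $V/2$. Otherwise apply Theorem 3. ∎

*Example 1.* No density proportional to $e^{-|y|^p}$ with $2\le p<\infty$ is privacy-determinate, although their limit, the uniform law on $[-1,1]$, is. For $\alpha>0$, the density proportional to $\exp(-y^2e^{|y|^\alpha})$ is privacy-determinate exactly when $\alpha\ge2$.

## 5 Conclusion

For Gaussian non-private data and $0<\eta<1$, the second-order approximation of [1] can be refined, using further coefficients alone, to a worst-case error of $\exp(-(\pi+o(1))\eta/\sqrt\varepsilon)$ and no further. For densities given by a weight, an integral of $\log\log(1/\text{density})$ decides between two opposite behaviors. Either the expansion at perfect privacy determines the whole tradeoff, or no bounded interval of the tradeoff does.

Our upper bounds are uniqueness statements and do not supply an efficient summation procedure. We have also not shown that the examples in Theorem 3 can have a joint density when $Y$ is not Gaussian.

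## A The Size of Flat Functions

The following estimates are of a classical kind. We include proofs because Theorem 1 needs their constants to match.

**Lemma 3.**

1. *Suppose that $f$ is flat at $0$ and $|f^{(j)}|\le CB^jj!^{3/2}$ on $[-T,T]$ for all $j\ge0$. Then for every $0<a<4/B^2$ we have $|f(\theta)|\le C'e^{-a/\theta^2}$ on $[-T,T]$, where $C'$ depends only on $C,B,T,a$.*
2. *For $a>0$, the $j$th derivative of $e^{-a/\theta^2}$ is bounded on $\mathbb R$ by $(2/\sqrt a)^jj!^{3/2}$.*

*Proof.* For part 1, by symmetry and boundedness it suffices to consider $0<\theta\le T/2$. Choose $B<B_1<B_2=2/\sqrt a$. Let $\mathcal L(z)$ be the Laplace transform of the smooth function $1_{\{\theta>0\}}f(\theta)\chi(\theta/T)$. It is bounded on $\operatorname{Re}z\ge0$.

On the imaginary axis, $\operatorname{Re}z^{2/3}=\frac12|z|^{2/3}$. Hence (3) shows that $\mathcal L(z)\exp(3(z/B_1)^{2/3})$ is bounded there. This function has order less than $1$, so the Phragmén–Lindelöf principle gives the same bound throughout the half-plane.

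By concavity of $\log\cos$, we have $\operatorname{Re}z^{2/3}\ge(\operatorname{Re}z)^{2/3}$ in the half-plane. We also have $\operatorname{Re}z^{2/3}\ge\frac12|z|^{2/3}$. Thus on the line $\operatorname{Re}z=\sigma>0$,
$$|\mathcal L(z)|\le C\exp\big(-3(\sigma/B_2)^{2/3}-c|z|^{2/3}\big).$$
Laplace inversion gives $|f(\theta)|\le C\exp(\sigma\theta-3(\sigma/B_2)^{2/3})$. At $\sigma=8/(B_2^2\theta^3)$, the exponent is $-a/\theta^2$.

For part 2, take $\theta>0$ and let $z$ lie on the circle $|z-\theta|=\theta/\sqrt3$. Then $\theta/z=\frac32(1+e^{it}/\sqrt3)$ for some real $t$, and
$$\operatorname{Re}(\theta/z)^2=\tfrac32\big(\cos t+\tfrac{\sqrt3}2\big)^2+\tfrac38\ge\tfrac38.$$
Cauchy's estimate bounds the $j$th derivative by $j!(\sqrt3/\theta)^je^{-3a/(8\theta^2)}$. Now apply (4) with $y=1/\theta$ and $t=3a/4$. ∎

## B Completion of the Proof of Theorem 1

**Lemma 4.** *For every $a>\pi^2$ there is $b>0$ such that the function $F$ in (13) satisfies the hypotheses of Proposition 2 with $V(y)=y^2/2$.*

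*Proof.* Clearly $F(0,0)=0$. Choose $B'\in(2/\sqrt a,2/\pi)$ and define $b>0$ by
$$\tfrac32\big(2/(\pi B')\big)^{2/3}=\tfrac32+3b.$$
For complex $(\omega,\xi)$, write
$$p=(\pi|\operatorname{Re}\omega|/2)^{1/3},\qquad q=(2\pi|\operatorname{Re}\xi|)^{1/4}.$$
Apply (3) in each variable, using Lemma 3 for the first. On the tube $|\operatorname{Im}\omega|\le2n$, $|\operatorname{Im}\xi|\le n^2$, we obtain
$$|\hat F(\omega,\xi)|\le C\exp\big(2n+bn^2-(\tfrac32+3b)(p^2+q^2)\big).\tag{23}$$
Here we used $q^2=o(|\xi|^{2/3})$ as $|\xi|\to\infty$.

Let $\zeta_n$ be the convolution of the indicator of the real rectangle $\{p\le n,\ q\le n\}$ with the product Gaussian density having standard deviations $(n,n^2)$. Put $\zeta_0=0$ and define
$$\hat F_n=(\zeta_n-\zeta_{n-1})\hat F.$$
Then $F_n\in\mathcal F$. Since $\zeta_n\to1$ boundedly on $\mathbb R^2$, the series $\sum_nF_n$ converges uniformly to $F$.

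We estimate $\|F_n\|_n$ for large $n$. The exponential factor in its definition is $e^{x+y}$, where $x=p^3/n$ and $y=q^4/n^2$. On the tube, the Gaussian densities defining $\zeta_n$ and $\zeta_{n-1}$ are bounded in modulus by a constant times their values at the real parts. The Gaussian tail bound therefore gives, for $d_n=|\zeta_n-\zeta_{n-1}|$,
$$d_n\le C\exp\big(-c(x-n^2)_+^2-c(y-n^2)_+^2\big).$$
Consequently,
$$d_n^{1/2}e^{x+y}\le Ce^{\min(x,n^2)+\min(y,n^2)}\le Ce^{p^2+q^2}.\tag{24}$$

Choose $\vartheta\in(0,1)$ with $(\frac12+\frac52b)\vartheta^2\ge\frac12+2b$. If $\max(p,q)\le\vartheta n$, the same tail bound applied to $1-\zeta_n$ and $1-\zeta_{n-1}$ gives $d_n\le Ce^{-cn^4}$. Otherwise $p^2+q^2\ge\vartheta^2n^2$. In both cases,
$$d_n^{1/2}e^{-(\frac12+\frac52b)(p^2+q^2)}\le Ce^{-(\frac12+2b)n^2}.\tag{25}$$

Combining (23), (24) and (25), we find on the tube that
$$|\hat F_n|\,e^{x+y}\le Ce^{2n-(\frac12+b)n^2}\,e^{-b(p^2+q^2)/2}.$$
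The last factor is integrable against every polynomial. Hence $\|F_n\|_n\le Ce^{2n-(\frac12+b)n^2}$, and
$$\sum_nn^2\,\|F_n\|_n\,e^{(n+1)^2/2}<\infty,$$
which is (11). ∎
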